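# Inference on the driving factors of a linear Bayes rule without a surrogate loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A test built on a convex surrogate loss can declare a covariate important although the Bayes rule ignores it. We study the Bayes rule itself, assuming that it is linear in one reference covariate and at most $s$ of $p$ others. We propose decorrelated score inequalities, which give a confidence interval for one coefficient at every sample size $n$. Validity requires a bounded response and a known sub-Gaussian bound on the covariates, but no density, margin or smoothness condition. Even in a logistic model, every valid interval has length of order at least $n^{-1/3}s^{2/15}\min(s,\sqrt p)^{1/5}$ when $s\le n$.

Suppose also that smoothness, identification and sparse-decorrelation conditions hold, and that $p$ is polynomial in $n$. Our interval then attains this bound up to logarithms in two main regimes. For $s\le\min(\sqrt p,n^{1-\kappa})$ with fixed $\kappa>0$, the optimal length is $(s/n)^{1/3}$. For $s=p\le n^{1/4}$ it is $p^{7/30}n^{-1/3}$, which is polynomially below the best radius for the whole vector and is attained in polynomial time. For $s^2\le\min(p,n^{1-\kappa})$, a polynomial-time version attains $s^{7/15}n^{-1/3}$ up to logarithms, and we prove a matching lower bound for low-degree statistics.

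## 1 Introduction

A decision rule assigns a label or a treatment on the basis of covariates. In biomedical studies the covariates are numerous, and investigators want to know which of them the best rule needs. These are its driving factors. A covariate may change the size of a risk or a treatment effect without changing the best decision, so the question differs from that of selecting variables in a regression.

The zero–one loss is hard to minimize, and inference is therefore usually based on a convex surrogate. The decorrelated score of Ning and Liu (2017) covers smooth losses in high dimensions. Liang, Ning, Smith and Zhao (2024) extended it to piecewise linear losses and estimated weights, and Zhou, Xia and Zhang (2026) debiased a smoothed support vector machine. These procedures concern the minimizer of the surrogate risk. It agrees with the Bayes rule only under additional conditions; see Liu et al. (2026). Liang et al. note this in their Remark 2, and list inference under the unrelaxed zero–one loss among their open directions.

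When the Bayes rule is linear, the problem is the maximum score model of Manski (1985). Its estimator has cube-root asymptotics (Kim and Pollard, 1990), with extensions to growing dimension by Mukherjee, Banerjee and Ritov (2021). Horowitz (1992) and, in high dimensions, Feng et al. (2024) constructed tests whose validity rests on smoothness. Rosen and Ura (2025) obtained finite-sample tests of the whole vector from moment inequalities. Takatsu and Kuchibhotla (2025) gave confidence sets for the whole vector whose validity is free of the dimension. For discrete covariates, linear programming methods are available (Komarova, 2013; Horowitz and Lee, 2025). To our knowledge, the best length of an interval for one coefficient, valid without smoothness, was unknown in growing dimension. It was also unknown whether that length could be attained in polynomial time.

We address both questions. Our interval is valid in finite samples when the Bayes rule is linear and $s$-sparse, the response is bounded and the covariates obey a known sub-Gaussian bound. Smoothness, identification and a sparse decorrelation vector are used only to bound its length. Table 1 gives the resulting rates for $p$ polynomial in $n$.

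**Table 1.** Rates up to logarithmic factors under Conditions (a)–(d) of Section 4.

| Regime | Best radius, whole vector | Best length, one coefficient | Length attained in polynomial time |
|---|---|---|---|
| $s=p\le n^{1/4}$ | $(p/n)^{1/3}$ | $p^{7/30}n^{-1/3}$ | $p^{7/30}n^{-1/3}$ |
| $s^2\le\min(p,n^{1-\kappa})$ | $(s/n)^{1/3}$ | $(s/n)^{1/3}$ | $s^{7/15}n^{-1/3}$ |

Several ingredients have earlier sources. Nonnegative weights serve as certificates against a candidate halfspace in Diakonikolas et al. (2021), and spectral checks are used to certify classifiers in Goel et al. (2025). Our pilot is related to the localized gradient methods of Zhang and Li (2021). Bounding a norm by a U-statistic follows Robins and van der Vaart (2006). The lower bounds use a hidden direction, as in Diakonikolas, Kane and Stewart (2017).

Section 2 describes the procedure, and Section 3 extends it to weighted classification. Section 4 states the theory and Section 5 discusses its limits. All proofs are in the Supplemental Materials.

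## 2 Statistical inference for the Bayes rule

### 2.1 A classification problem

We observe independent copies of $(X,A)$, where $A\in\{-1,1\}$ and $X=(X_0,Z)\in\mathbb R\times\mathbb R^p$ with $p\ge2$. The vector $Z$ may contain a constant. Put $Y=A$ and $\tau(X)=E(A\mid X)$, so that $\operatorname{sgn}\tau(X)$ is a Bayes rule.

Fix $1\le s\le p$. A nonzero vector $\beta=(\beta_0,\dots,\beta_p)$ is called *optimal* if at most $s$ of $\beta_1,\dots,\beta_p$ are nonzero and

$$\tau(X)\,X^\top\beta\ge0\quad\text{almost surely.}\tag{1}$$

Every linear rule that attains the Bayes error satisfies (1). Optimal directions need not be unique. The hypothesis that $Z_1$ is not a driving factor is

$$\mathcal H_0:\ \text{some optimal }\beta\text{ has }\beta_1=0 .$$

When $\beta_0>0$ we rescale $\beta$ to $(1,b)$ and seek an interval for $b_1$. The procedure itself checks that $\beta_0>0$.

**Remark 1.** A surrogate loss does not test $\mathcal H_0$. Let $X_0$ be standard normal, let $Z_1$ be an independent random sign, and let $\tau=\frac12\tanh X_0+\frac14Z_1\tanh^2X_0$. The Bayes rule is $\operatorname{sgn}X_0$. Let $\phi$ be convex, nonincreasing and Lipschitz with $\phi'(0)<0$, as the hinge and logistic losses are. At $\beta_1=0$, the derivative of $E\phi\{A(\beta_0X_0+\beta_1Z_1)\}$ in $\beta_1$ is

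$$\tfrac18E\big[\tanh^2X_0\,\{\phi'(\beta_0X_0)+\phi'(-\beta_0X_0)\}\big]<0 .$$

Hence every minimizer of this surrogate risk uses $Z_1$.

### 2.2 Decorrelated score inequalities

For every weight $g\ge0$ for which the expectation exists, (1) gives

$$E[\,Y\,X^\top\beta\;g(X)\,]\ge0 .\tag{2}$$

These inequalities are linear in $\beta$, and they hold exactly however $g$ is localized. We use them in place of a score equation.

Let $\tilde b$ be a pilot estimate from a separate sample, and define

$$T=X_0+Z^\top\tilde b,\qquad I_h=1\{|T|\le h\},\qquad S_h=(T/h)I_h .$$

Write $\operatorname{clip}$ for truncation to $[-1,1]$. For any vector $v$, the weight $I_h-S_h\operatorname{clip}(Z^\top v)$ is nonnegative. We use it twice.

First, we take $v$ parallel to the unknown vector $b-\tilde b$. Inequality (2) then involves a quadratic form in $b-\tilde b$. A lower bound on one sparse eigenvalue therefore gives a confidence radius $\hat r$, with no search over decision rules.

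Second, we take $v$ parallel to $\pm\tilde u$, where $\tilde u$ estimates the first column of the inverse Hessian of the risk. The nuisance coefficients then nearly drop out of (2). Their remaining contribution is at most $\hat r$ times a norm of $E[YgZ_{-1}]$, where $Z_{-1}=(Z_2,\dots,Z_p)$. In dense problems this norm can be bounded more accurately than the vector can be estimated, which makes the interval shorter than $\hat r$.

### 2.3 Construction of the confidence interval

Let $\hat E$ denote the sample mean and $\|\cdot\|$ the Euclidean norm. Let $\|v\|_{(k)}$ be the largest Euclidean norm of a subvector of $v$ with at most $k$ entries. For a symmetric matrix $\hat B$ we need a number $\hat\lambda$ satisfying

$$\hat\lambda\le\min\{v^\top\hat Bv:\ \|v\|=1,\ \|v\|_0\le k\}.\tag{3}$$

The *exhaustive version* takes equality. The *polynomial-time version* takes

$$\hat\lambda=\lambda_{\min}(\Sigma)-k\|\Sigma-\hat B\|_{\max},\tag{4}$$

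where $\Sigma$ maximizes this concave function, to within $1/n$, over symmetric matrices with $\|\Sigma-\hat B\|_{\max}\le1$. This is the relaxation used by Berthet and Rigollet (2013). It satisfies (3) because $\|v\|_1^2\le k$ there.

In Algorithm 1, $K\ge2$ is a sub-Gaussian bound for $Z$. The number $\eta$ bounds the bias caused by estimated nuisance functions, and is zero in ordinary classification. We use the convention $0/0=0$.

> **Algorithm 1. Inference for $b_1$.**
>
> **Input:** $n\ge2$ observations; $s,K,\eta$ and a level $\alpha\in(0,1)$; a pilot $(\tilde b,\tilde u)$ and bandwidths $h_1,h_2>0$, independent of these observations.
>
> 1. Set $\gamma=\alpha/10$, $M=K\sqrt{\log(2np/\gamma)}$, $k=s+\|\tilde b\|_0$ and
> $$\hat\sigma_h^2=\frac{8M^2}{\gamma}\Big(\hat EI_h+\frac1n\Big),\qquad \nu_h=\frac{3M\hat\sigma_h}{\gamma\sqrt n},\qquad \omega_h=\nu_h+\eta\hat\sigma_h^2 .$$
> 2. With $h=h_1$, compute
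> $$\hat a=\hat E[YS_h],\quad \hat v_0=\hat E[YI_hZ],\quad \hat v_2=\hat E[YS_h^2Z],\quad \hat B=\hat E[YS_hZZ^\top],$$
> and put $\hat c=\hat\lambda/M-\|\hat v_0\|_{(k)}-\omega_h$.
> 3. Abstain unless $\hat c>0$ and $\hat a>\|\hat v_2\|_{(k)}+\omega_{h_1}$. If both hold, set $\hat r=2h_1\hat a/\hat c$.
> 4. With $h=h_2$, put $g_\pm=I_h\mp S_h\operatorname{clip}\{Z^\top\tilde u/(M\|\tilde u\|)\}$ and $\xi^\pm=Yg_\pm Z_{-1}$. Compute
> $$U_\pm=\frac1{n(n-1)}\sum_{i\ne j}(\xi_i^\pm)^\top\xi_j^\pm,$$
> $$\hat\mu_\pm=\min\Big\{\|\hat E\xi^\pm\|_{(k)}+\sqrt k\,\nu_h,\ \ \sqrt{\max(U_\pm,0)}+p^{1/4}\nu_h\Big\}.$$
> 5. Return $\hat r$ and the interval $\hat C$ of all $\theta$ that satisfy, for both signs,
> $$\hat E\big[Y\{T+(\theta-\tilde b_1)Z_1\}g_\pm\big]\ge-\hat r\hat\mu_\pm-(h_2+\hat r)\,\omega_{h_2}.$$

An abstention is recorded as $\hat r=\infty$ and $\hat C=\mathbb R$. We reject $\mathcal H_0$ when $0\notin\hat C$.

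Any pilot preserves validity, including one based on a surrogate loss. Algorithm 2 supplies a pilot that is accurate under the conditions of Section 4.2, where $\kappa$ is the identification constant.

> **Algorithm 2. Pilot estimates.**
>
> **Input:** a separate sample of size $n$; $s,K,\kappa$.
>
> 1. Set $h_0=(s/n)^{1/5}$, $\zeta=\kappa^2/K^6$, $k_0=\min(p,\lceil16s/\zeta^2\rceil)$ and $J=\lceil4\zeta^{-1}\log n\rceil$. Form $2J$ batches of size $\lfloor n/(2J)\rfloor$, and use a new batch for each update. Let $\Pi_R$ keep the $k_0$ entries of largest absolute value and then project onto the ball of radius $R$.
> 2. Starting from $x=0$, obtain $\tilde b$ by $J$ updates
> $$x\leftarrow\Pi_K\Big(x+\kappa K^{-6}(2h_0)^{-1}\hat E\big[YZ\,1\{|X_0+Z^\top x|\le h_0\}\big]\Big).$$
> 3. Starting from $x=0$, obtain $\tilde u$ by $J$ updates
> $$x\leftarrow\Pi_{1/\kappa}\Big(x+\kappa K^{-6}\big\{e_1-\tfrac32h_0^{-2}\hat E[YS_{h_0}ZZ^\top x]\big\}\Big).$$

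With the choice (4), both algorithms take time polynomial in $n$ and $p$.

## 3 A weighted classification framework

Liang et al. (2024) consider a rule that incurs a cost $W_a(X)$ when it fails to choose $a$. The best rule is then $\operatorname{sgn}\tau(X)$ with $\tau=W_1-W_{-1}$, so (1) and $\mathcal H_0$ keep their meaning. Our procedure needs a bounded variable $Y$ with $|E(Y\mid X)-\tau(X)|\le\eta$. We fit any nuisance functions on a further independent sample and condition on it. We then divide $Y$ and $\tau$ by a known bound on $|Y|$.

### 3.1 Missing labels

Let $R$ indicate that $A$ is observed. Suppose that $R\perp A\mid X$, and put $\pi(X)=P(R=1\mid X)$. For a bounded estimate $\hat\tau$ and an estimate $\hat\pi$ bounded away from zero, take

$$Y=\hat\tau(X)+R\{A-\hat\tau(X)\}/\hat\pi(X).$$

Its conditional bias is $(\pi/\hat\pi-1)(\tau-\hat\tau)$.

### 3.2 Individualized treatment rules

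Let $A$ be a treatment and $V$ a bounded outcome. Put $p_a(X)=P(A=a\mid X)$ and $Q_a(X)=E(V\mid X,A=a)$. Under consistency, ignorability and overlap, $\tau=Q_1-Q_{-1}$ is the conditional treatment effect. With $\hat Q_a$ bounded and $\hat p_a$ bounded away from zero, take

$$Y=\sum_{a=\pm1}a\Big[\hat Q_a(X)+1\{A=a\}\frac{V-\hat Q_a(X)}{\hat p_a(X)}\Big].$$

Its conditional bias is $\sum_aa(p_a/\hat p_a-1)(Q_a-\hat Q_a)$, which vanishes in a randomized trial with known $p_a$.

In both examples the bias is a product of two errors. Corollary 1 below allows it to be as large as $(s/n)^{2/5}$. If the bound $\eta$ fails with probability $\alpha'$ over the nuisance sample, the coverage guarantee decreases by at most $\alpha'$.

## 4 Theoretical properties

### 4.1 Validity

We use two conditions.

**(a)** Almost surely $|Y|\le1$ and $|E(Y\mid X)-\tau(X)|\le\eta$. For every unit vector $v$, $E\exp\{(v^\top Z)^2/K^2\}\le2$.

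**(b)** An optimal vector exists.

These conditions allow discrete covariates, a discontinuous $\tau$, and subgroups in which $\tau=0$. They place no restriction on the law of $X_0$.

**Theorem 1.** *Assume (a) and (b), and fix any optimal $\beta$. For every $n\ge2$, with probability at least $1-\alpha$, Algorithm 1 either abstains or satisfies all of*

$$\beta_0>0,\qquad \|b-\tilde b\|\le\hat r,\qquad b_1\in\hat C,$$

*where $b=(\beta_1,\dots,\beta_p)/\beta_0$. In particular, the test of $\mathcal H_0$ has level at most $\alpha$.*

### 4.2 Length of the interval

Fix $\kappa\in(0,1)$. The next two conditions are used only for length and power.

**(c)** Some optimal vector has the form $(1,b^*)$ with $\|b^*\|\le K$. Given $Z=z$, the index $X_0+Z^\top b^*$ has a density $f(t\mid z)\le K$. The function $F(t,z)=\tau(t-z^\top b^*,z)f(t\mid z)$ has a derivative in $t$ that is bounded by $K$ and $K$-Lipschitz in $t$.

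**(d)** For $\|\delta\|\le2K$, we have $E[Z^\top\delta\,F(Z^\top\delta,Z)]\ge\kappa\|\delta\|^2$. With $q(z)=\partial_tF(0,z)$ and $H=E[q(Z)ZZ^\top]$, the vector $u=H^{-1}e_1$ has at most $s$ nonzero entries.

Condition (c) permits heteroskedasticity of unknown form. The integrand in (d) is nonnegative by (1), so its first part is a quantitative identification condition. It implies $H\succeq\kappa I$. The second part is the usual sparsity of the decorrelation vector, and is no restriction when $s=p$.

Put $L=\log n$ and $\bar s=\min(s,\sqrt p)$. Let $d=s$ for the exhaustive version and $d=\bar s^2$ for the polynomial-time version. Define

$$r=(d/n)^{1/3},\qquad \ell(d)=(r^2\bar s/n)^{1/5}=n^{-1/3}d^{2/15}\bar s^{1/5}.$$

In this subsection $n\to\infty$, $p\le n^K$ and $d\le n^{1-\kappa}$. Constants depend only on $K,\kappa,\alpha$, and limits are uniform over laws satisfying (a)–(d).

**Theorem 2.** *Assume (a)–(d). Let $\eta\le\epsilon\le r$, and suppose that, with probability tending to one,*

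$$\|\tilde b\|_0\le k_0,\qquad\|\tilde b-b^*\|\le\epsilon,\qquad\|\tilde u-u\|\le\sqrt\epsilon .$$

*Take $h_1=L^2r$ and $h_2=L^2\{\ell(d)+\sqrt{r\epsilon}\}$. Then, with probability tending to one, Algorithm 1 does not abstain, $\hat r\le CL^{5/2}r$, and every $\theta\in\hat C$ satisfies*

$$|\theta-b_1^*|\le CL^{5/2}\{\ell(d)+\sqrt{r\epsilon}\}.$$

**Corollary 1.** *Assume (a)–(d) and $\eta\le(s/n)^{2/5}$. For large $n$, Algorithm 2 meets the requirements of Theorem 2 with $\epsilon=L^5(s/n)^{2/5}$. If also $d(s/\bar s)^6\le n$, then, with probability tending to one,*

$$\hat C\subset[\,b_1^*-CL^5\ell(d),\ b_1^*+CL^5\ell(d)\,].$$

The last restriction holds automatically when $s\le\sqrt p$. When $s=p$, it reads $p\le n^{1/4}$.

The exponents have a simple explanation. In a band of width $h$, an error of order $h$ in $b_1$ changes (2) by order $h^3$. The nuisance coefficients are known to within $r$. Their multiplier can be certified to have norm of order $\sqrt{\bar sh/n}$, which is the detection rate for a sparse mean (Baraud, 2002). Solving $h^3=r\sqrt{\bar sh/n}$ gives $h=\ell(d)$.

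### 4.3 Lower bounds

Let $P_\theta$ be the following logistic model. The covariates are independent, $Z_1$ is a random sign, and the others are standard normal. The label $Y\in\{-1,1\}$ satisfies

$$E(Y\mid X)=\tanh(X_0+\theta Z_1).$$

For $0\le\theta\le1$ and $\kappa$ small enough in terms of $K$, this law satisfies (a)–(d) with $\eta=0$. We call a test *valid* if it has level $\alpha$ under every classification law satisfying (a) and $\mathcal H_0$. A confidence set is *valid* if, under each classification law satisfying (a), it covers the target for each optimal $(1,b)$ with probability at least $1-\alpha$.

**Theorem 3.** *There are universal constants $c_0,C>0$ with the following property. Let $s\le n$, $0<c\le c_0$ and $\theta=c\,\ell(s)$. With $n$ observations from $P_\theta$:*

1. *Every valid test of $\mathcal H_0$ has power at most $\alpha+Cc^{3/2}$.*
2. *Every valid interval for $b_1$ has length at least $c\,\ell(s)$ with probability at least $1-2\alpha-Cc^{3/2}$.*
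3. *Every valid region for $b$ has diameter at least $c(s/n)^{1/3}$ with probability at least $1-2\alpha-Cc^{3/2}$.*

The proof keeps the covariate law fixed, so knowledge of that law does not help. Theorems 2 and 3 and Corollary 1 give Table 1. Theorem 3 also shows that a test with nontrivial power at $\theta=o(n^{-1/3})$ cannot be valid for $\mathcal H_0$, whichever loss it uses.

The bound on power is sharp up to logarithms for all $s\le n^{1-\kappa}$ and $p\le n^K$. To see this, run the exhaustive version with the fixed pilot $\tilde b=\theta e_1$, $\tilde u=u$ and $\epsilon=\eta=0$. The resulting test is valid by Theorem 1. By Theorem 2, its power against $P_\theta$ tends to one when $CL^{5/2}\ell(s)<\theta\le1$.

For $s\le\sqrt p$, our polynomial-time length exceeds the optimal length by the factor $s^{2/15}$. To examine this gap, say that a statistic has *degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ observations (Brennan et al., 2021). This class contains every polynomial of degree $D$ in the data.

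**Theorem 4.** *There are universal constants $c_0,C>0$ with the following property. Let $\bar s^2\le n$, $D\ge1$, $0<c\le c_0$ and $\theta=cD^{-1/3}\ell(\bar s^2)$. There is a mixture $\bar P$ of $n$-fold products of classification laws satisfying (a) and $\mathcal H_0$ such that every statistic $\Psi$ of degree at most $D$ satisfies*

$$|E_{\bar P}\Psi-E_{P_\theta^n}\Psi|\le Cc^{3/2}\{\operatorname{Var}_{P_\theta^n}\Psi\}^{1/2}.$$

For polylogarithmic $D$, this matches the polynomial-time length up to logarithms. It is evidence of a computational barrier, and does not prove one for all algorithms.

## 5 Discussion

The coefficients of a linear Bayes rule satisfy a family of linear inequalities. We have used them to obtain finite-sample inference for driving factors, and to determine its optimal accuracy up to logarithms in the regimes of Table 1.

Several limitations remain. First, the guarantees require a linear Bayes rule, and do not cover the best linear approximation to a nonlinear one. Second, when $s^7>n\bar s^6$, we match Theorem 3 only with a test tailored to the alternative. The best uniform length in that range is open. Third, the constants are conservative and we report no numerical study. A practical implementation would need sharper calibration.

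## Supplemental Materials

### A Proof of Theorem 1

Condition on the pilot and the bandwidths. Put $\Delta=(\beta_1,\dots,\beta_p)-\beta_0\tilde b$. Then $X^\top\beta=\beta_0T+Z^\top\Delta$ and $\|\Delta\|_0\le k$. We shall exclude ten events, each of probability at most $\gamma$.

**Moments.** The function $xe^{-x/K^2}$ decreases for $x\ge K^2$. Hence, for every unit vector $v$,

$$E[(v^\top Z)^21\{|v^\top Z|>M\}]\le2M^2e^{-M^2/K^2}\le M^2/(np).\tag{5}$$

Put $\sigma_h^2=4M^2(EI_h+1/n)$. By (5), each of $EI_h$, $E[(v^\top Z)^2I_h]$ and $E[\|Z\|_\infty^2I_h]$ is at most $\sigma_h^2/4$.

For $N\sim\operatorname{Bin}(n,\pi)$ we have $E[n\pi/(N+1)]\le1$. Markov's inequality therefore gives $EI_h\le(\hat EI_h+1/n)/\gamma$ outside an event of probability at most $\gamma$. After excluding two events, $\sigma_h\le\hat\sigma_h$ for $h=h_1,h_2$.

For any fixed $g$ with $0\le g\le2I_h$, Condition (a), inequality (1) and Cauchy–Schwarz give

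$$E[YX^\top\beta\,g]\ge-\eta(|\beta_0|h+\|\Delta\|)\sigma_h^2,\qquad \|YX^\top\beta\,g\|_{L^2}\le(|\beta_0|h+\|\Delta\|)\sigma_h.\tag{6}$$

**The radius.** Let $h=h_1$, $v=\Delta/\|\Delta\|$ and $g=I_h-S_h\operatorname{clip}(Z^\top v/M)$. By (6) and Chebyshev's inequality, outside a third event,

$$\hat E[YX^\top\beta\,g]\ge-(|\beta_0|h+\|\Delta\|)\omega_h .$$

The fourth event is $\max_i|Z_i^\top v|>M$, whose probability is at most $2ne^{-M^2/K^2}\le\gamma$. Outside it no observation is clipped, and

$$\hat E[YX^\top\beta\,g]=\beta_0h\hat a-\beta_0h\,v^\top\hat v_2/M+\Delta^\top\hat v_0-\|\Delta\|\,v^\top\hat Bv/M .$$

Using (3) and $M\ge1$, we obtain

$$\hat c\,\|\Delta\|\le\beta_0h\hat a+|\beta_0|h(\|\hat v_2\|_{(k)}+\omega_h).\tag{7}$$

Suppose that the algorithm does not abstain. If $\beta_0<0$, the right side of (7) is negative, which is impossible. If $\beta_0=0$, then $\Delta=0$ and $\beta=0$, which is also impossible. We may therefore take $\beta_0=1$ from now on, and (7) gives $\|\Delta\|\le\hat r$.

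**The nuisance multiplier.** Let $h=h_2$, fix one sign and omit it from the notation. Put $m=E\xi$. Symmetrization and the maximal inequality for Rademacher sums give

$$E\|\hat E\xi-m\|_\infty\le\sqrt{8\log(2p)/n}\;(E\|\xi\|_\infty^2)^{1/2}\le3M\sigma_h/\sqrt n .$$

Outside one event, Markov's inequality yields $\|m\|_{(k)}\le\|\hat E\xi\|_{(k)}+\sqrt k\,\nu_h$.

The covariance matrix $\Omega$ of $\xi$ has operator norm at most $\sigma_h^2$. Moreover $EU=\|m\|^2$ and

$$\operatorname{Var}U=\frac{4m^\top\Omega m}{n}+\frac{2\operatorname{tr}\Omega^2}{n(n-1)}\le\frac{4\|m\|^2\sigma_h^2}{n}+\frac{4p\sigma_h^4}{n^2}.\tag{8}$$

Put $x=\sigma_h/\sqrt{\gamma n}$. Outside one more event, $\|m\|^2\le U+2\|m\|x+2\sqrt p\,x^2$. Completing the square gives $\|m\|\le\sqrt{\max(U,0)}+3p^{1/4}x$. Since $3x\le\nu_h$, we have shown that $\|m\|_{(k)}\le\hat\mu$.

**The interval.** Let $W=Y(T+\Delta_1Z_1)g=YX^\top\beta\,g-\Delta_{-1}^\top\xi$. By (6) and the moment bounds,

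$$EW\ge-\eta(h+\|\Delta\|)\sigma_h^2-\|\Delta\|\,\|m\|_{(k)},\qquad\|W\|_{L^2}\le(h+\|\Delta\|)\sigma_h .$$

Outside one further event, Chebyshev's inequality gives $\hat EW\ge-\hat r\hat\mu-(h+\hat r)\omega_h$. This is the inequality of Step 5 at $\theta=b_1$. Each sign used three events, so the total is ten. ∎

### B Two estimates under Conditions (a)–(d)

In Sections B–D, $\lesssim$ hides constants depending on $K,\kappa,\alpha$, and $n$ is large. Note that $M\asymp\sqrt L$.

Continuity of $F$ in $t$ and (1) give $F(0,Z)=0$ and $0\le q(Z)\le K$. Condition (a) gives $E(v^\top Z)^2\le K^2$ for unit $v$. Letting $\delta\to0$ in (d), we find

$$\kappa I\preceq H\preceq K^3I .$$

Also $Eq(Z)\gtrsim1$, because $\kappa^2\le(E[qZ_1^2])^2\le K\,Eq\,EZ_1^4$.

**Lemma 1.** *Fix $\tilde b$ and $\epsilon\ge\max(\eta,\|\tilde b-b^*\|)$. For $j\in\{0,1,2\}$ and square-integrable $\psi(Z)$,*

$$\Big|E[Y(T/h)^jI_h\psi]-\tfrac23h^2\,1\{j=1\}E[q\psi]\Big|\lesssim h(h^2+\epsilon)\|\psi\|_{L^2}.$$

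*Proof.* Since $P(|T|\le h\mid Z)\le2Kh$, replacing $Y$ by $\tau(X)$ costs at most $2Kh\eta E|\psi|$. With $\delta=b^*-\tilde b$, the expectation then becomes

$$h\,E\Big[\psi(Z)\int_{-1}^1t^jF(ht+Z^\top\delta,Z)\,dt\Big].$$

By (c), $|F(ht+Z^\top\delta,Z)-ht\,q(Z)|\le K(h^2+|Z^\top\delta|)$. Integrate and apply Cauchy–Schwarz. ∎

Taking $\psi$ linear or quadratic in $Z$ gives the corresponding bounds for vectors in Euclidean norm and for matrices in operator norm.

**Lemma 2.** *Fix any $\tilde b$ and $h\ge1/n$. Suppose that $|W|\le2I_h|\psi(Z)|$, where $Ee^{|\psi|/C_1}\le2$ and $C_1\lesssim1$. For the mean of $N$ independent observations and $0<x\le Nh$, with probability at least $1-2e^{-x}$,*

$$|(\hat E-E)W|\lesssim L\sqrt{hx/N}.$$

*Proof.* Splitting at $|\psi|=2C_1L$ gives, for every integer $j\ge2$,

$$E[|\psi|^jI_h]\le2Kh(2C_1L)^j+2\,j!\,(2C_1)^j/n .$$

Thus $E|W|^j\le j!(CL)^jh$, and Bernstein's inequality applies. ∎

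The lemma covers $\psi=1$, linear forms in $Z$ with coefficient vectors of bounded norm, and products of two such forms.

### C Proof of Theorem 2

Condition on a pilot with the stated accuracy. Then $k\lesssim s\le d$. Each bound below holds with probability tending to one.

Since $n^{-1/3}\le\ell(d)\le r$ and $\epsilon\le r$, both bandwidths satisfy

$$L^2\max(n^{-1/3},\epsilon)\le h\le2L^2r\le2L^2n^{-\kappa/3}.$$

It follows that

$$h^3+Lh\epsilon+L^{3/2}\sqrt{h/n}\lesssim h^2/L.\tag{9}$$

Apply Lemma 2 with $x$ a large multiple of $L$, and take a union bound. Every entry of the sample means in Algorithm 1 is then within $CL^{3/2}\sqrt{h/n}$ of its expectation. In Step 5 this refers to $\hat E[Y(T/h)g_\pm]$ and $\hat E[YZ_1g_\pm]$. In particular,

$$\hat\sigma_h^2\lesssim Lh,\qquad\nu_h\lesssim L\sqrt{h/n},\qquad\omega_h\lesssim L\sqrt{h/n}+Lh\epsilon.\tag{10}$$

**The radius.** Let $h=h_1$, so that $L^{3/2}\sqrt{dh/n}=h^2L^{-3/2}$. Lemma 1, (9) and (10) give

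$$\hat a\asymp h^2,\qquad\|\hat v_0\|_{(k)}+\|\hat v_2\|_{(k)}+\omega_h\lesssim h^2/L,\qquad\lambda_{\min}(E\hat B)\gtrsim h^2 .$$

We claim that $\hat\lambda\ge\lambda_{\min}(E\hat B)-CL^{3/2}\sqrt{dh/n}-1/n$. There are three cases.

- For the exhaustive version, take a $1/4$-net of the unit sphere on every support of size $\min(k,p)$. There are at most $(9p)^k$ points in total. Apply Lemma 2 to $\psi=(v^\top Z)^2$ with $x=CkL$, which is at most $nh$. On each support, the operator norm of $\hat B-E\hat B$ is at most twice the largest absolute quadratic form on the net.
- For the polynomial-time version with $d=s^2$, use $\Sigma=E\hat B$ in (4), together with the entrywise bound.
- For the polynomial-time version with $d=p$, use $\Sigma=\hat B$ and the net argument on the whole sphere.

Thus $\hat\lambda\gtrsim h^2$ and $\hat c\gtrsim h^2/\sqrt L$. Both checks in Step 3 pass, and $\hat r\lesssim\sqrt L\,h_1=L^{5/2}r$.

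**The interval.** Let $h=h_2$ and $\chi=\operatorname{clip}\{Z^\top\tilde u/(M\|\tilde u\|)\}$. We have $\|\tilde u\|\asymp1$ and $\|H\tilde u-e_1\|\lesssim\sqrt\epsilon$. By (5) and Cauchy–Schwarz,

$$\Big\|E[qZ\chi]-\frac{e_1}{M\|\tilde u\|}\Big\|\lesssim\sqrt\epsilon+n^{-1/2}.$$

Now $h^2(\sqrt\epsilon+n^{-1/2})\lesssim h^3+h\epsilon$. Lemma 1 therefore gives

$$\Big\|E[YZg_\pm]\pm\frac{2h^2}{3M\|\tilde u\|}e_1\Big\|\lesssim h^3+h\epsilon.\tag{11}$$

Combining (9), (11), Lemma 1 and the entrywise bound, we obtain

$$\mp\hat E[YZ_1g_\pm]\gtrsim h^2/\sqrt L,\qquad|\hat E[YTg_\pm]|\lesssim h^3.\tag{12}$$

By (11), $\|E\xi^\pm\|\lesssim h^3+h\epsilon$. The first candidate for $\hat\mu_\pm$ is thus at most $C(h^3+h\epsilon+L^{3/2}\sqrt{sh/n})$. For the second, apply (8) and Chebyshev's inequality with failure probability $1/L$. This gives the same bound with $\sqrt p$ in place of $s$. Hence

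$$\hat\mu_\pm\lesssim h^3+h\epsilon+L^{3/2}\sqrt{\bar sh/n}.\tag{13}$$

Insert (10), (12), (13) and $h+\hat r\lesssim L^{5/2}r$ into Step 5. Since $r\sqrt{\bar s/n}=\ell(d)^{5/2}$, every $\theta\in\hat C$ satisfies

$$|\theta-\tilde b_1|\lesssim\sqrt L\,h\Big[1+L^{5/2}r+L^{7/2}\frac{r\epsilon}{h^2}+L^4\Big(\frac{\ell(d)}h\Big)^{5/2}\Big]\lesssim\sqrt L\,h .$$

Finally, $|\tilde b_1-b_1^*|\le\epsilon\le h$. ∎

### D Proof of Corollary 1

Both loops of Algorithm 2 have the form $x^+=\Pi_R[x+\kappa K^{-6}\{G(x)+e\}]$, with an $s$-sparse target $x^*$ in the ball of radius $R$. In the first loop, $x^*=b^*$ and $G(x)=E[ZF(Z^\top(b^*-x),Z)]$. In the second, $x^*=u$ and $G(x)=H(u-x)$. On the relevant ball, (c) and (d) give

$$G(x)^\top(x^*-x)\ge\kappa\|x-x^*\|^2,\qquad\|G(x)\|\le K^3\|x-x^*\| .$$

Consequently $\|x+\kappa K^{-6}G(x)-x^*\|\le(1-\zeta/2)\|x-x^*\|$.

For the thresholding step we use the argument of Jain, Tewari and Kar (2014). Suppose that $k_0<p$, and let $y$ be the vector before thresholding. Let $\mathcal I$ be the union of the retained indices and the support of $x^*$. The discarded entries of $y_{\mathcal I}$ are its $|\mathcal I|-k_0$ smallest, and $x^*$ vanishes on at least $|\mathcal I|-s$ indices of $\mathcal I$. The squared norm of the discarded entries is therefore at most

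$$\frac{|\mathcal I|-k_0}{|\mathcal I|-s}\|y_{\mathcal I}-x^*\|^2\le\frac s{k_0}\|y_{\mathcal I}-x^*\|^2\le\frac{\zeta^2}{16}\|y_{\mathcal I}-x^*\|^2 .$$

Projection onto the ball cannot increase the distance to $x^*$. Thus

$$\|x^+-x^*\|\le(1-\zeta/4)\|x-x^*\|+C\|e\|_{(k_0+s)}.\tag{14}$$

This also holds when $k_0=p$. After $J$ updates, the error is $O(1/n)$ plus a constant times the largest value of $\|e\|_{(k_0+s)}$.

Each batch has size of order $n/L$ and is independent of the current iterate. We apply Lemma 2 conditionally, with a union bound over coordinates and updates.

In the first loop, averaging $F$ over a symmetric interval of half-width $h_0$ changes it by at most $Kh_0^2$. The conditional mean of $e$ therefore has norm $O(h_0^2+\eta)=O(h_0^2)$. Its centered part contributes $O\{L^2\sqrt{s/(nh_0)}\}=O(L^2h_0^2)$. By (14), $\|\tilde b-b^*\|\lesssim L^2h_0^2$.

In the second loop, Lemma 1 bounds the norm of the conditional mean of $e$ by $C(h_0+L^2h_0)$. Its centered part contributes $O\{L^2\sqrt{s/(nh_0^3)}\}=O(L^2h_0)$. Hence $\|\tilde u-u\|\lesssim L^2h_0$.

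Both accuracy requirements now hold with $\epsilon=L^5h_0^2$, and $\epsilon\le L^5r^{6/5}\le r$ for large $n$. The last assertion follows from Theorem 2 and

$$\sqrt{r\epsilon}=L^{5/2}\,\ell(d)\,\{d(s/\bar s)^6/n\}^{1/30}.\qquad∎$$

### E Proofs of Theorems 3 and 4

Write $\varphi$ for the standard normal density and $\Phi(\mathcal S)$ for the standard normal measure of a set $\mathcal S$.

We first check the conditions for $P_\theta$. Each unit linear form in $Z$ has moment generating function at most $e^{t^2/2}$, which gives (a) for $K\ge2$. We have $F(t,z)=\tanh(t)\varphi(t-\theta z_1)$, whose first two derivatives in $t$ are bounded by 2, and $H=\varphi(\theta)I$. The ratio $F(t,z)/t$ is bounded below on bounded intervals of $t$. Restricting the expectation in (d) to $|Z^\top\delta|\le C\|\delta\|$, with $C$ large, proves (d).

From here on, constants are universal.

**The null laws.** Let $0<\theta\le r\le1/40$, where $r$ is now a free parameter. Put $V=X_0+\theta Z_1$ and

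$$\mathcal S=\begin{cases}[-|X_0|/r,\ |X_0|/r],&|X_0|\ge\theta,\\ Z_1\cdot[\theta/r,\ 2\theta/r],&|X_0|<\theta.\end{cases}$$

For a unit vector $w$ with $w_1=0$ and at most $s$ nonzero entries, define

$$\tau_w(X)=\tanh(V)\,\frac{1\{w^\top Z\in\mathcal S\}}{\Phi(\mathcal S)} .$$

This concentrates the logistic effect on a hidden subgroup, while preserving its mean given $(X_0,Z_1)$.

We check that $|\tau_w|\le1$. If $|X_0|<\theta$, then $\tanh|V|\le2\theta\le\varphi(2)\theta/r\le\Phi(\mathcal S)$. Otherwise put $x=|X_0|/r$, so that $|V|\le2rx$. For $x\le1$ we have $\Phi(\mathcal S)\ge2\varphi(1)x\ge|V|$. For $x>1$,

$$1-\Phi(\mathcal S)\le e^{-x^2/2}\le e^{-2|V|}\le1-\tanh|V| .$$

Let $Q_w$ be the classification law with the covariates of $P_\theta$ and $E(Y\mid X)=\tau_w(X)$.

The vector $(1,rw)$ is optimal for $Q_w$. Indeed, suppose that $w^\top Z\in\mathcal S$. If $|X_0|\ge\theta$, both $V$ and $X_0+rw^\top Z$ have the sign of $X_0$ or vanish. If $|X_0|<\theta$, both have the sign of $Z_1$. Thus $Q_w$ satisfies $\mathcal H_0$.

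**Likelihood ratios.** Put $\Lambda_w=dQ_w/dP_\theta$ and $\rho=w^\top w'$. Averaging over the label gives

$$E_{P_\theta}[\Lambda_w\Lambda_{w'}]-1=E\frac{(\tau_w-\tanh V)(\tau_{w'}-\tanh V)}{1-\tanh^2V}=:\Gamma(\rho).$$

Given $(X_0,Z_1)$, expand $1_{\mathcal S}/\Phi(\mathcal S)=1+\sum_{j\ge1}a_j\mathrm{He}_j$ in orthonormal Hermite polynomials. The variables $w^\top Z$ and $w'^\top Z$ are jointly normal with unit variances and correlation $\rho$, independently of $(X_0,Z_1)$. Hence

$$\Gamma(\rho)=\sum_{j\ge1}E[a_j^2\sinh^2V]\,\rho^j .$$

The coefficient $a_1$ is the mean of a standard normal variable conditioned to lie in $\mathcal S$. It vanishes when $|X_0|\ge\theta$, and otherwise $|a_1|\le2\theta/r$. Therefore

$$\Gamma_1:=E[a_1^2\sinh^2V]\le C\theta^5/r^2.\tag{15}$$

By Parseval's identity, $\sum_ja_j^2=1/\Phi(\mathcal S)-1$. The bounds on $\Phi(\mathcal S)$ above give

$$\Gamma_2:=\sum_{j\ge1}E[a_j^2\sinh^2V]\le C\theta^2r+Cr\int_0^\infty\sinh^2(2rx)\frac{e^{-x^2/2}}{\min(x,1)}\,dx\le Cr^3.\tag{16}$$

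In particular, $|\Gamma(\rho)-\Gamma_1\rho|\le\Gamma_2\rho^2$.

**The prior.** Let $s_0$ be an integer with $1\le s_0\le\min(s,p-1)$. Choose $s_0$ disjoint blocks of size $m=\lfloor(p-1)/s_0\rfloor$ in $\{2,\dots,p\}$, so that $s_0m\ge p/4$. In each block, independently, give one uniformly chosen coordinate of $w$ the value $\pm s_0^{-1/2}$ with a random sign. Set the other coordinates to zero, and let $\bar P=E_wQ_w^n$.

For independent $w,w'$, the variable $s_0\rho$ is a sum of $s_0$ independent symmetric variables in $\{-1,0,1\}$. Each is nonzero with probability $1/m$.

**Proof of Theorem 3.** Take $s_0=\min(s,p-1)\ge s/2$, $r=c(s/n)^{1/3}$ and $\theta=c\,\ell(s)$. For small $c_0$ we have $\theta\le r\le1/40$. By (15) and (16),

$$n\Gamma_1\le Cc^3\bar s,\qquad n\Gamma_2\le Cc^3s .$$

Since $1+\Gamma\ge0$, Cauchy–Schwarz gives

$$1+\chi^2(\bar P,P_\theta^n)=E\{1+\Gamma(\rho)\}^n\le\big(Ee^{2n\Gamma_1\rho}\big)^{1/2}\big(Ee^{2n\Gamma_2\rho^2}\big)^{1/2}.$$

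Put $\lambda=2n\Gamma_1/s_0$, which is at most one for small $c_0$. Using $\bar s^2\le p$, we find

$$Ee^{2n\Gamma_1\rho}=\Big(1+\frac{\cosh\lambda-1}{m}\Big)^{s_0}\le\exp\Big(\frac{4n^2\Gamma_1^2}{s_0m}\Big)\le e^{Cc^6}.$$

The variable $\sqrt{s_0}\,\rho$ has moment generating function at most $e^{t^2/2}$. Hence

$$Ee^{2n\Gamma_2\rho^2}\le(1-4n\Gamma_2/s_0)^{-1/2}\le1+Cc^3 .$$

The total variation distance between $\bar P$ and $P_\theta^n$ is therefore at most $Cc^{3/2}$. A valid test rejects under $\bar P$ with probability at most $\alpha$, which proves part 1.

Under $\bar P$, a valid interval contains zero with probability at least $1-\alpha$. Under $P_\theta^n$ it thus contains both zero and $\theta$ with probability at least $1-2\alpha-Cc^{3/2}$. This proves part 2. The same argument shows that, with at least this probability, a valid region contains both $\theta e_1$ and some point $rw$. Their distance is at least $r$, which proves part 3. ∎

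**Remark 2.** Nonuniqueness of the Bayes rule is not the source of the bound. Replace $\tau_w$ by $(1-n^{-2})\tau_w+n^{-2}\operatorname{sgn}(X_0+rw^\top Z)$. The optimal direction becomes unique, and the law of the sample changes by at most $1/n$ in total variation.

**Proof of Theorem 4.** Take $s_0=\lfloor\bar s\rfloor$, $r=c\{\bar s^2/(nD)\}^{1/3}$ and $\theta=r\bar s^{-1/5}$, which is the value in the statement. Then

$$n\Gamma_1\le Cc^3\bar s/D,\qquad n\Gamma_2\le Cc^3\bar s^2/D .$$

Let $N$ be the number of blocks in which $w$ and $w'$ choose the same coordinate. It is binomial with mean $s_0/m\le4$, and $|\rho|\le N/s_0$. Since $N\le N^2$,

$$n|\Gamma(\rho)|\le Cc^3N^2/D,\qquad EN^{2j}\le(2j)!\,Ee^N\le e^7(2j)! .$$

Write $\Lambda_{w,i}$ for the likelihood ratio of observation $i$. Under $P_\theta^n$, the products $\prod_{i\in\mathcal I}(\Lambda_{w,i}-1)$ are orthogonal for distinct sets $\mathcal I$, whatever the values of $w$. Those with $|\mathcal I|>D$ are orthogonal to $\Psi$. Expand $\prod_i\Lambda_{w,i}$ in these products, average over $w$, and apply Cauchy–Schwarz. This gives

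$$|E_{\bar P}\Psi-E_{P_\theta^n}\Psi|^2\le\operatorname{Var}_{P_\theta^n}(\Psi)\sum_{j=1}^D\binom njE\,\Gamma(\rho)^j .$$

Because $(2j)!/j!\le(2D)^j$ for $j\le D$, the sum is at most $e^7\sum_{j\ge1}(2Cc^3)^j\le C'c^3$ when $c_0$ is small. ∎
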